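# How Spurious Can a Convex Method Be? Attainable Spurious Correlations and Their Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spurious correlation is the best fit to pure noise that $s$ out of $p$ covariates can give, and it serves as a yardstick for variable selection. Can the methods in use reach this yardstick? If not, how far do they get? We answer these questions for Gaussian designs. We first show that least-squares refitting after an arbitrary convex penalty obeys an exact chi-square law, for every sample size, covariance matrix and signal. Now let $\tau=2s\log(p/n)/n$ with $s\ll n\ll p$. The best subset leaves about a fraction $e^{-\tau}$ of the noise unexplained. We prove that every convex penalty leaves at least $(1+\tau)^{-1}$, even after refitting, and that the LASSO attains this bound. Every procedure that scans the covariates $m$ times leaves at least $(1+\tau/m)^{-m}$, which is also sharp. Thus two rounds of screening overfit more than any convex penalty. As applications, we obtain a benchmark for convex methods and show that stopping the LASSO path at the maximum spurious correlation admits of order $n/\log(p/n)$ noise variables, with an explicit constant.

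*Keywords:* High dimension, spurious correlation, convex penalty, post-LASSO, iterated screening.

## 1. Introduction

A few covariates picked from a very large pool can fit a response to which they bear no relation. Fan, Shao and Zhou (2018) measure this effect by the maximum spurious correlation $\hat R_n(s,p)$, the largest multiple correlation between pure noise and $s$ of $p$ covariates in a sample of size $n$. They approximate its distribution when, roughly, $s\log p=o(n^{1/7})$, and call a discovery spurious if its fit does not exceed a bootstrap quantile. The benchmark is a maximum over all subsets, whereas the discoveries compared with it come from the LASSO.

Their gene expression example suggests that this difference matters. There $n=90$, $p=47292$, and the LASSO selects 25 probes. The post-LASSO correlation is $0.9214$, while the median of the benchmark is $0.9953$. So the LASSO leaves 15% of a real response unexplained, although some subset of the same size would leave only 1% of pure noise. Does this reflect the data, or is the benchmark out of the LASSO's reach? Could a better penalty reach it?

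To answer these questions we need the spurious correlation that a class of methods can attain, in the range $s\log p\gtrsim n$ where the example lies. Suppose that $p/n\to\infty$, $\log p=o(n)$ and $2s\log(p/n)/n\to\tau\in(0,\infty)$. For Gaussian data the answer is as follows.

| Selection method | Smallest limit of $1-R^2$ on pure noise | Attained by |
|---|---|---|
| Any convex penalty, then least squares | $(1+\tau)^{-1}$ | LASSO |
| Any procedure with $m$ scans of the covariates | $(1+\tau/m)^{-m}$ | $m$ rounds of screening |
| Any method | $e^{-\tau}$ | forward selection |

The bounds hold for every covariance matrix and are attained for the identity. The first row rests on a finite-sample result of independent interest: the gain from refitting after any convex penalty follows Hotelling's law, up to two degrees of freedom.

Spurious correlations were also studied by Fan, Guo and Hao (2012), Fan and Zhou (2016) and Zhang (2017). The last row of the table is the Gaussian distortion-rate function and is essentially known from sparse regression codes [Venkataramanan, Sarkar and Tatikonda (2014)]. The work closest to the first row is that of Nakanishi-Ohno et al. (2016). By the non-rigorous replica method, with independent covariates and $s\asymp n\asymp p$, they found that the refitted LASSO needs exponentially many covariates to reach a small error, whereas exhaustive search needs polynomially many. We prove the corresponding logarithmic law with its constant, and show that it limits all convex penalties under all covariances. Rigorous exact asymptotics for the LASSO [Celentano, Montanari and Wei (2023)] and barriers for convex penalties [Celentano and Montanari (2022)] concern estimation and testing with $p\asymp n$, rather than the fit of the selected span. To our knowledge, the first two rows and the refitting law are new.

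The main difficulty is that refitting is discontinuous. A variable with an arbitrarily small coefficient counts in full, so approximating the penalized estimator does not determine the refit. We use instead an exact change of variables in the optimality conditions. This idea appears in Zhou (2014) and Tian Harris et al. (2016). We apply it to the design and the response jointly, which exposes a Wishart matrix. The second row uses Gaussian conditioning [Bolthausen (2014), Bayati and Montanari (2011)], as do the query lower bounds of Simchowitz, El Alaoui and Recht (2018).

Section 2 gives the conditions and notation. Section 3 treats convex methods, and Section 4 multi-round procedures. Section 5 gives two applications. All proofs are in Section 6.

## 2. Fit inflation, conditions, and notation

**Condition 2.1.** The $n\times p$ matrix $X$, with columns $x_j$, has i.i.d. $N(0,\Sigma)$ rows, where $\Sigma$ is positive definite. The response is $Y=X\beta^*+\varepsilon$, with $\varepsilon\sim N(0,I_n)$ independent of $X$.

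**Condition 2.2.** As $n\to\infty$, $p/n\to\infty$ and $\log p=o(n)$.

Write $|\cdot|$ for the Euclidean norm, $P_E$ for the projection onto a subspace $E$, and $P_S$ for the projection onto the span of the columns $X_S$. Define the multiple correlation and the *fit inflation* of $S$ by
$$R(S)=\frac{|P_SY|}{|Y|},\qquad F(S)=\frac1{1-R^2(S)}.$$
When $\beta^*=0$, $\hat R_n(s,p)=\max_{|S|=s}R(S)$. We omit centering, which only replaces $n$ by $n-1$.

Put
$$L=\log(p/n),\qquad \tau_k=\frac{2kL}{n},\qquad \|z\|_{(k)}=\max_{|S|=k}(z_S^T\Sigma_{SS}^{-1}z_S)^{1/2}.$$
For $Z\sim N(0,\Sigma)$, $\|Z\|_{(k)}$ is the Gaussian supremum $R^*(k,p)$ of Fan, Shao and Zhou (2018). Let $\omega_k$ be its mean. Under Condition 2.2, uniformly in $k\le n$,
$$\frac{\omega_k^2}n\le\frac1n\Big\{\sqrt k+\sqrt{2\log\tbinom pk}\Big\}^2\le\tau_k+o(1+\tau_k).\tag{2.1}$$
The first inequality is the maximal inequality for $\binom pk$ chi variables. For the second, use $\log\binom pk\le kL+k\log(en/k)$. The quantity $(k/n)\log(en/k)$ is at most 1, and it is $o(1)$ if $k/n\le L^{-1/2}$. Otherwise $\tau_k\ge2\sqrt L$.

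A *penalty* is a lower semicontinuous convex function $\psi:\mathbb R^p\to[0,\infty]$ with $\psi(0)=0$, such that
$$\hat\beta\in\arg\min_\beta\big\{\tfrac12|Y-X\beta|^2+\psi(\beta)\big\}\tag{2.2}$$
exists for all data. Examples are the LASSO, the elastic net, the group LASSO and SLOPE. Neither separability nor symmetry is assumed. Let $\hat S$ be the support of a measurable minimizer, and put
$$\hat s=|\hat S|,\qquad r=Y-X\hat\beta,\qquad z=X^Tr/|r|.$$
For the LASSO, $\psi=\lambda|\cdot|_1$, we use the fine grid $\Lambda=\{(1+1/n)^j:j\ge0\}\cap[1,n^2]$. Finally, "w.h.p." means with probability tending to one.

## 3. Spurious correlations of convex methods

### 3.1. The exact law of the refit

**Theorem 3.1.** *Let Condition 2.1 hold and let $\psi$ be any penalty. Almost surely on $\{1\le\hat s\le n-1\}$, the minimizer is unique and $r\ne0$. On this event, put $h=\hat\beta-\beta^*$ and*
$$\Omega=\{(\Sigma^{-1}+hh^T)^{-1}\}_{\hat S\hat S},\qquad Q=z_{\hat S}^T\Omega^{-1}z_{\hat S}.$$
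*If $Q=0$, refitting does not change the residual. If $Q>0$, then*
$$\frac{|Y-X\hat\beta|^2}{|Y-P_{\hat S}Y|^2}=1+\frac QV,\tag{3.1}$$
*where the conditional law of $V$ given $(\hat\beta,r,z)$ is a mixture of $\chi^2_{n-\hat s}$ and $\chi^2_{n-\hat s+2}$.*

**Remark 3.1.** Suppose that $\beta^*=0$ and that $S$ is chosen by screening, that is, as a function of $Z=X^TY/|Y|$. Hotelling's law then gives
$$F(S)=1+Z_S^T\Sigma_{SS}^{-1}Z_S/\chi^2_{n-|S|}.$$
The solution of (2.2) depends on the whole Gram matrix. Theorem 3.1 says that it nevertheless behaves like one screening of its own residual, and that the dependence costs at most two degrees of freedom.

### 3.2. A sharp bound for all convex penalties

**Theorem 3.2.** *Let Conditions 2.1 and 2.2 hold with $\beta^*=0$, and fix $\kappa<1$. Let $\Psi$ be a nonrandom family of penalties with $\log|\Psi|=o(n)$.*

*(i) For any $\Sigma$, uniformly over $\psi\in\Psi$ with $\hat s\le\kappa n$,*
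$$F(\hat S)\le\{1+o_P(1)\}\,\frac{1+\tau_{\hat s}}{(1-\hat s/n)^3}.\tag{3.2}$$
*If $s=o(n)$, then uniformly over $\psi\in\Psi$ with $\hat s\le s$,*
$$F(\hat S)\le\{1+o_P(1)\}(1+\omega_{\hat s}^2/n).\tag{3.3}$$

*(ii) If $\Sigma=I_p$, the LASSO gives equality in (3.2), uniformly over $\lambda\in\Lambda$ with $\hat s\le\kappa n$. If $\log n\ll s\le\kappa n$, then w.h.p. some $\lambda\in\Lambda$ has $\{1-o(1)\}s\le\hat s\le s$.*

By uniformity, the penalty may be chosen from $\Psi$ by cross-validation, or even to maximize the fit. Some limit on $|\Psi|$ is necessary, since $\binom ps$ subspace constraints reproduce best subset selection.

**Remark 3.2.** Inequality (3.3) gives $R^*(s,p)$ a meaning far beyond the range in which it approximates $\sqrt n\hat R_n(s,p)$. For all $s=o(n)$, the squared correlation of a convex method is at most $\omega_s^2/(n+\omega_s^2)+o_P(1)$. No restricted eigenvalue condition is needed.

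## 4. Extension to multi-round procedures

The gap between $1+\tau$ and $e^\tau$ is filled by adaptivity.

**Definition 4.1.** An *$(m,\ell,s)$-procedure* knows $Y$ and $\Sigma$, may be randomized, and has unlimited computing power. It accesses $X$ through at most $m$ *scans* $v\mapsto X^Tv$ and at most $\ell$ *evaluations* $\beta\mapsto X\beta$, chosen adaptively in any order. It returns a set $\hat S$ of size at most $s$.

Reading a column is one evaluation, so least squares and best subset search within a small screened set are allowed. The class also contains $m$ steps of iterative thresholding or boosting.

Our main example is *iterated screening*, in the spirit of Fan and Lv (2008). Write $s=s_1+\dots+s_m$ with $s_k\in\{\lfloor s/m\rfloor,\lceil s/m\rceil\}$. Round $k$ adds the $s_k$ columns with the largest $|x_j^Te|$, where $e$ is the current least-squares residual. The case $m=s$ is forward selection by orthogonal matching pursuit.

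**Theorem 4.1.** *Let Condition 2.1 hold with $\beta^*=0$ and $p\ge n$. Put $d=\ell+s$, let $t>0$, and suppose that $\nu=\sqrt{n-1-m-d}-\sqrt d-\sqrt{2t}$ is positive. Every $(m,\ell,s)$-procedure satisfies, with probability at least $1-(m+4)e^{-t}$,*
$$F(\hat S)\le\frac n{\nu^2}\left[1+\frac{\big\{\sqrt{2\log\binom ps}+3\sqrt{md}+3\sqrt{2t}\big\}^2}{m\nu^2}\right]^m.\tag{4.1}$$

**Theorem 4.2.** *Let Conditions 2.1 and 2.2 hold with $\beta^*=0$. Suppose that $\ell+s=o(n)$, $\liminf\tau_s>0$ and $1\le m\le s$. Every $(m,\ell,s)$-procedure satisfies*
$$\log F(\hat S)\le\{1+o_P(1)\}\,m\log(1+\tau_s/m).$$
*For fixed $m$, moreover, $F(\hat S)\le\{1+o_P(1)\}(1+\tau_s/m)^m$. If $\Sigma=I_p$, iterated screening gives equality in both bounds, and*
$$-\log\{1-\hat R_n^2(s,p)\}=\{1+o_P(1)\}\tau_s.\tag{4.2}$$

For example, at $\tau=2$ the limiting correlations are $0.816$ for the best convex method, $0.866$ for two rounds of screening, and $0.930$ for the best subset.

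**Remark 4.1.** Theorem 4.1 does not imply Theorem 3.2, because solving (2.2) may take arbitrarily many scans. Neither theorem covers sequences of exactly solved convex programs in which each penalty is built from the earlier solutions, such as local linear approximation. We do not know whether $m$ such programs obey the bound for $m$ scans.

## 5. Applications to high-dimensional inferences

Let $q_\alpha(k)$ be the upper $\alpha$-quantile, given $X$, of $\max_{|S|=k}|P_S\zeta|/|\zeta|$, where $\zeta\sim N(0,I_n)$ is independent of the data. This is the corrected multiplier bootstrap benchmark of Fan, Shao and Zhou (2018), on the correlation scale.

Throughout this section, $\alpha\in(0,1)$ is fixed, Conditions 2.1 and 2.2 hold with $\Sigma=I_p$, and $\beta^*\ne0$ has nonzero entries that are fixed in number and value. Let $\tau^*>0$ be the solution of
$$\frac{e^{\tau^*}}{1+\tau^*}=1+|\beta^*|^2.$$

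### 5.1. Spurious discoveries

**Theorem 5.1.** *Fix $0<\eta<M$. Uniformly over LASSO fits with $\lambda\in\Lambda$ and $\eta\le\tau_{\hat s}\le M$, we have $|X(\hat\beta-\beta^*)|^2=o_P(n)$ and*
$$F(\hat S)=(1+|\beta^*|^2)(1+\tau_{\hat s})+o_P(1),\qquad\frac1{1-q_\alpha^2(\hat s)}=e^{\tau_{\hat s}}+o_P(1).\tag{5.1}$$

Hence every LASSO fit with $\tau^*+\eta\le\tau_{\hat s}\le M$ is declared spurious w.h.p., although its prediction error vanishes.

Theorem 3.2 supplies a benchmark without this defect: declare a convex fit genuine if
$$F(\hat S)>(1+\delta)(1+\tau_{\hat s})(1-\hat s/n)^{-3}.$$
For any fixed $\delta>0$ and any covariance matrix, the chance that pure noise passes this test with $\hat s\le\kappa n$ tends to zero. All the fits in Theorem 5.1 pass it w.h.p. when $|\beta^*|^2>\delta$. This is a first-order benchmark and is not calibrated for small samples.

### 5.2. Model selection

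Fan, Shao and Zhou (2018, Section 5.2) also propose to stop the LASSO path at the benchmark. In our notation, one moves down the grid and keeps the model that precedes the first nonempty model with $R(\hat S)<q_\alpha(\hat s)$.

**Theorem 5.2.** *If in addition $L\log n=o(n)$, the model kept by this rule has size*
$$\{1+o_P(1)\}\,\frac{\tau^*n}{2\log(p/n)}.$$

The size depends on $\beta^*$ only through its norm, increases with that norm, and diverges although the true model is bounded. For instance, $\tau^*\approx1.68$ when $|\beta^*|=1$. The crossing occurs because the LASSO fits noise more slowly than the best subset does. The original proposal also truncates the path at the cross-validated value of $\lambda$. If that truncation comes earlier, the benchmark is never reached.

## 6. Proofs

We begin with three lemmas. All $o(\cdot)$ terms below are deterministic and uniform over the penalties and model sizes considered.

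### 6.1. Technical lemmas

Fix $X$ and $\psi$, and let $\mu(y)$ be the fitted vector of (2.2) for the response $y$. It is the gradient of the convex function
$$y\mapsto\max_\beta\{y^TX\beta-\tfrac12|X\beta|^2-\psi(\beta)\}.$$
Monotonicity of $\partial\psi$ gives $|\mu(y)-\mu(y')|^2\le(y-y')^T\{\mu(y)-\mu(y')\}$. Thus $\nabla\mu$ exists a.e. and is symmetric with eigenvalues in $[0,1]$. Put
$$f(\varepsilon)=\mu(X\beta^*+\varepsilon)-\mu(X\beta^*),\qquad g=\varepsilon^Tf(\varepsilon),\qquad\mathrm{df}=\operatorname{tr}\nabla\mu(Y).$$
Then $|f|^2\le g\le|\varepsilon|^2$, and $f=X\hat\beta$ when $\beta^*=0$.

The first lemma is an exponential form of Stein's identity. See Bellec and Zhang (2021) for a second-moment form.

**Lemma 6.1.** *Almost surely $\mathrm{df}\le\hat s$, with equality for the LASSO. For $0<a\le1/2$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$|g-\mathrm{df}|\le a(g+\mathrm{df})+t/a.$$

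*Proof.* A Lipschitz function has zero derivative a.e. on its zero set. Applying this to $(I-P_S)\mu$ for each $S$ gives $\operatorname{rank}\nabla\mu(Y)\le\hat s$. For the LASSO, almost surely $\nabla\mu(Y)=P_{\hat S}$ [Tibshirani and Taylor (2012)] and $X_{\hat S}$ has full column rank [Tibshirani (2013)].

For $|a|\le1/2$, the map $e\mapsto e-af(e)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables in the Gaussian integral gives
$$1=\mathbb E\big\{e^{ag-a^2|f|^2/2}\det(I-a\nabla f)\big\}\ge\mathbb E\,e^{a(g-\mathrm{df})-a^2(g+\mathrm{df})},$$
because $\log(1-ax)\ge-ax-a^2x$ on $[0,1]$. Apply Markov's inequality with both signs of $a$. ∎

**Lemma 6.2.** *Under Conditions 2.1 and 2.2, the following hold w.h.p.*

*(a) For all $k\le n$ and all $u\ne0$,*
$$\frac{\|X^Tu\|_{(k)}}{|u|}\le\omega_k+o(\sqrt n)+\min\Big\{\sqrt n,\ \frac{4|u-\varepsilon|}{|\varepsilon|}(\sqrt n+\omega_k)\Big\}.$$

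*(b) If $\Sigma=I_p$, every unit vector $v$ has at least $n$ indices $j$ with $(x_j^Tv)^2\ge\{2-o(1)\}L$.*

*(c) If $\Sigma=I_p$, there is a vector $\varepsilon'$ with $|\varepsilon'-\varepsilon|=o(\sqrt n)$ and $|X^T\varepsilon'|_\infty\le\sqrt{2nL}$.*

Parts (b) and (c) are estimates for Gaussian polytopes of a kind going back to Gluskin (1989).

*Proof.* (a) The Chevet–Gordon inequality [Gordon (1985)] gives $\mathbb E\sup_{|v|=1}\|X^Tv\|_{(k)}\le\sqrt n+\omega_k$. Also, $\|X^T\varepsilon\|_{(k)}/|\varepsilon|$ has mean $\omega_k$ given $\varepsilon$. Both variables are 1-Lipschitz in $X\Sigma^{-1/2}$, so w.h.p. they exceed their means by at most $2\sqrt{\log n}$ for all $k\le n$. Now use the triangle inequality and $\big|u/|u|-\varepsilon/|\varepsilon|\big|\le2|u-\varepsilon|/|\varepsilon|$.

(b) Fix $\eta\in(0,1)$. The half-spaces $\{x:x^Tv>\sqrt{2(1-\eta)L}\}$ have a common Gaussian mass $\pi$, and $p\pi\ge ne^{\eta L/2}$ for large $n$. Their VC dimension is at most $n+1$. By the relative deviation inequality of Vapnik and Chervonenkis [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], one of them contains fewer than $p\pi/2$ columns with probability at most
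$$4\{2ep/(n+1)\}^{n+1}e^{-p\pi/16}\to0.$$
Let $\eta\to0$ slowly.

(c) Given $X$, let $K'=\{u:|x_j^Tu|\le|x_j|\sqrt{2L}\text{ for all }j\}$. By Šidák's (1967) inequality, its Gaussian measure satisfies
$$\gamma(K')\ge\mathbb P\{|N(0,1)|\le\sqrt{2L}\}^p=e^{-O(n/\sqrt L)}.$$
The concentration inequality $\gamma(K')\,\mathbb P\{\operatorname{dist}(\varepsilon,K')>t\mid X\}\le e^{-t^2/4}$ shows that $\operatorname{dist}(\varepsilon,K')=o(\sqrt n)$ w.h.p. Since $\max_j|x_j|\le\{1+o(1)\}\sqrt n$ w.h.p., it suffices to shrink the nearest point of $K'$ by a factor $1-o(1)$. ∎

For the LASSO, the residual for a response $y$ is the projection of $y$ onto $\lambda K$, where $K=\{u:|X^Tu|_\infty\le1\}$. Denote it by $r_\lambda(y)$.

**Lemma 6.3.** *Let Conditions 2.1 and 2.2 hold with $\Sigma=I_p$ and $|\beta^*|=O(1)$, and let $\log n\ll s\le n$. Then w.h.p. the LASSO has $\hat s=0$ at the top of $\Lambda$ and $\hat s=n-o(n)$ at the bottom. Moreover, the sizes at two adjacent grid points differ by $o(s)$ whenever one of them is at most $s$.*

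*Proof.* Take $t=2\log|\Lambda|=O(\log n)$ and $a=\sqrt{t/s}$ in Lemma 6.1. Then w.h.p.
$$|g-\hat s|=o(g+\hat s+s)\quad\text{throughout }\Lambda.$$
Here $g=\varepsilon^T\{\varepsilon-r_\lambda(Y)+r_\lambda(X\beta^*)\}$.

Since $r_\lambda(y)=\lambda r_1(y/\lambda)$, and $r_1$ is 1-Lipschitz with $r_1(0)=0$, one grid step changes $r_\lambda(y)$ by at most $2|y|/n$. It therefore changes $g$ by $O(1)$. At $\lambda=1$, both residuals have norm at most 1 by Lemma 6.2(b), so $g=n+o(n)$. At the top of the grid, $\lambda\ge n^2/2>|X^TY|_\infty$. The three claims follow. ∎

### 6.2. Proof of Theorem 3.1

*Step 1: Change of variables.* Let $b$ be the proximal map of $\psi$, and put $\xi(w)=w-b(w)$. The map $w\mapsto(b(w),\xi(w))$ is a bijection from $\mathbb R^p$ onto the graph of $\partial\psi$. The derivative $D=\nabla b(w)$ exists a.e. and is symmetric, with $0\preceq D\preceq I$.

A vector $\beta$ solves (2.2) if and only if $X^Tr\in\partial\psi(\beta)$ for $r=Y-X\beta$. All solutions have the same residual. Almost surely $Y$ lies outside the span of any $n-1$ columns, so $r\ne0$ when $\hat s\le n-1$. The law of $r$ is rotation invariant, so we may discard a closed half-line from the origin. On its complement, choose a smooth $n\times(n-1)$ matrix $O(r)$ whose columns form an orthonormal basis of $r^\perp$.

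For $W\in\mathbb R^{(n-1)\times p}$, define $\Phi(r,w,W)=(X,Y)$ by
$$X=\frac{r\,\xi(w)^T}{|r|^2}+O(r)W,\qquad Y=r+Xb(w).$$
This is a locally Lipschitz map between spaces of equal dimension. If the residual of $(X,Y)$ avoids the discarded half-line, the fiber over $(X,Y)$ is in bijection with the set of minimizers. By the area formula [Evans and Gariepy (1992), Section 3.3], almost every fiber is countable. A nonempty countable convex set is a single point, which proves uniqueness.

Differentiating $Y=r+Xb$, $X^Tr=\xi$ and $O^TX=W$ gives
$$\begin{aligned}
dY-(dX)b&=dr+XD\,dw,\\
(dX)^Tr&=-X^Tdr+(I-D)\,dw,\\
O^TdX&=dW-(dO)^TX.
\end{aligned}$$
The left side is a linear map of $(dX,dY)$ with absolute determinant $|r|^p$. The right side is a block triangular map of $(dr,dw,dW)$ with determinant
$$\Delta=\det(I-D+X^TXD).$$
By the area formula again, the density of $(r,w,W)$ on $\{r\ne0\}$ is $|r|^{-p}|\Delta|$ times the density of $(X,Y)$ at $\Phi(r,w,W)$.

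*Step 2: The conditional law of $W$.* Condition on $(r,w)$, or equivalently on $(\hat\beta,r,z)$. Write $S=\hat S$ and $k=\hat s$. We have
$$X^TX=zz^T+W^TW,\qquad|Y-X\beta^*|^2=(|r|+z^Th)^2+|Wh|^2.$$
Hence the conditional density of $W$ is proportional to
$$|\Delta|\exp\big[-\tfrac12\operatorname{tr}\{W(\Sigma^{-1}+hh^T)W^T\}\big].\tag{6.1}$$

On $\{w:\operatorname{supp}b(w)=S\}$, the rows of $D$ outside $S$ vanish a.e., and by symmetry so do the columns. With $A=W_S^TW_S$, it follows that
$$\Delta=\det\big\{I_k-D_{SS}+D_{SS}^{1/2}(z_Sz_S^T+A)D_{SS}^{1/2}\big\}\ge0.\tag{6.2}$$
Thus $A$ has the Wishart law $W_k(n-1,\Omega)$ weighted by (6.2).

*Step 3: The effect of the weight.* Since $Y-P_SY=r-P_Sr$, the Sherman–Morrison formula gives
$$\frac{|Y-P_SY|^2}{|r|^2}=1-z_S^T(z_Sz_S^T+A)^{-1}z_S=\frac1{1+z_S^TA^{-1}z_S}.\tag{6.3}$$
This settles the case $Q=0$. Otherwise, (3.1) holds with $V=Q/(z_S^TA^{-1}z_S)$.

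Rotate $\mathbb R^k$ so that $z_S$ lies on the first axis. Then $V=A_{11\cdot2}/\Omega_{11\cdot2}$ is a ratio of Schur complements. Under the unweighted Wishart law, $V\sim\chi^2_{n-k}$ independently of $(A_{12},A_{22})$ [Muirhead (1982), Theorem 3.2.10]. Moreover,
$$A=A_0+(V/Q)z_Sz_S^T,$$
where $A_0\succeq0$ is a function of $(A_{12},A_{22})$.

Let $C\succeq0$ be the matrix in (6.2) with $A$ replaced by $A_0$, and put $u=D_{SS}^{1/2}z_S$. Then
$$\Delta=\det C+(V/Q)\,u^T\operatorname{adj}(C)\,u.$$
Both coefficients are nonnegative and, under the unweighted law, independent of $V$. Integrating them out shows that the density of $V$ is $(c_0+c_1v)$ times the $\chi^2_{n-k}$ density, with $c_0,c_1\ge0$. Finally, $v$ times the $\chi^2_{n-k}$ density is proportional to the $\chi^2_{n-k+2}$ density. ∎

### 6.3. Proof of Theorem 3.2

Write $k=\hat s$ and $S=\hat S$. The case $k=0$ is trivial, and if $Q=0$ we set $V=n-k$.

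Apply Lemma 6.1 with $t=\log(n|\Psi|)$ and $a=\sqrt{t/n}$, and combine Theorem 3.1 with chi-square tail bounds. A union bound shows that w.h.p., for all $\psi\in\Psi$ with $1\le k\le\kappa n$,
$$|Y|^2=n+o(n),\qquad V=n-k+o(n),\qquad|X\hat\beta|^2\le Y^TX\hat\beta\le k+o(n).\tag{6.4}$$
For the LASSO, the last inequality is an equality. By (3.1),
$$F(S)=\frac{|Y|^2}{|r|^2}\Big(1+\frac QV\Big).\tag{6.5}$$
Since $h=\hat\beta$ is supported on $S$, we have $\Omega^{-1}=\Sigma_{SS}^{-1}+h_Sh_S^T$. Therefore
$$z_S^T\Sigma_{SS}^{-1}z_S\le Q\le\|z\|_{(k)}^2+|X\hat\beta|^2.\tag{6.6}$$

*Proof of (i).* By (6.4),
$$|r|\ge Y^Tr/|Y|\ge\sqrt n\{1-k/n-o(1)\}.$$
If $k\le s=o(n)$, then $|r-\varepsilon|=|X\hat\beta|=o(\sqrt n)$. Lemma 6.2(a) and (6.6) give $Q\le\omega_k^2+o(n+\omega_k^2)$, and (3.3) follows from (6.5). With (2.1), this also proves (3.2) for $k\le nL^{-1/2}$.

For larger $k$, we have $\tau_k\ge2\sqrt L\to\infty$. The other bound in Lemma 6.2(a), together with (2.1), then gives $Q\le\{1+o(1)\}n\tau_k$. Again (3.2) follows from (6.5).

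*Proof of (ii).* The LASSO has $|z_j|=|z|_\infty$ for $j\in S$. Lemma 6.2(b) and (6.6) therefore give $Q\ge\{1-o(1)\}n\tau_k$. It remains to bound $|r|$ from above.

Put $c=\min\{1,\lambda/\sqrt{2nL}\}$. From $|r|\le|Y|$, $|X^Tr|_\infty\le\lambda$ and Lemma 6.2(b), we obtain $|r|\le\{c+o(1)\}\sqrt n$. By Lemma 6.2(c), $c\varepsilon'\in\lambda K$. Since $r$ is the point of $\lambda K$ nearest to $Y=\varepsilon$,
$$|X\hat\beta|\le|\varepsilon-c\varepsilon'|\le\{1-c+o(1)\}\sqrt n.$$
Hence $k=Y^TX\hat\beta+o(n)\le\{1-c+o(1)\}n$, and so $|r|\le\{1-k/n+o(1)\}\sqrt n$. Now (6.5) gives
$$F(S)\ge\{1-o(1)\}\,\frac{1-k/n+\tau_k}{(1-k/n)^3}.$$
As $k/n=\tau_k/(2L)$, this is the reverse of (3.2).

For the last assertion, move down the grid and take the point just before $\hat s$ first exceeds $s$. Lemma 6.3 shows that it has the required size. ∎

### 6.4. Proof of Theorem 4.1

*Step 1: Gaussian conditioning.* Write $X=G\Sigma^{1/2}$ with $G$ standard Gaussian, and condition on $Y$ and the procedure's randomization. Append evaluations of the selected columns. After orthogonalizing and adding dummy queries, we may assume that the procedure observes $G^Tv_1,\dots,G^Tv_m$ and $Gb_1,\dots,Gb_d$, with orthonormal $v_k$ and orthonormal $b_i$. Write $i\succ k$ if evaluation $i$ comes after scan $k$. Let $B_k$ be the span of the $b_i$ that come before scan $k$.

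At any time, the part of $G$ orthogonal on the left to the past $v_k$ and on the right to the past $b_i$ is conditionally standard Gaussian. This follows by induction, since each query is determined by the past and reveals one row or column of that part.

Complete each such row or column with independent normal coordinates. We obtain $g_k\sim N(0,I_p)$ and $u_i\sim N(0,I_n)$, each independent of everything before it, such that
$$Gb_i=u_i+\sum_{k:\,i\succ k}v_k(g_k^Tb_i-v_k^Tu_i).$$

Write the least-squares fit on $\hat S$ as $G\theta$, where $\theta=\sum_i\theta_ib_i\in\Sigma^{1/2}\mathbb R^{\hat S}$, and let $e=Y-G\theta$. Put
$$v_0=Y/|Y|,\qquad\theta^{(0)}=\theta,\qquad\theta^{(k)}=\sum_{i\succ k}\theta_ib_i=(I-P_{B_k})\theta,$$
and define
$$c_0=\sum_i\theta_iv_0^Tu_i,\qquad c_k=g_k^T\theta^{(k)}-\sum_{i\succ k}\theta_iv_k^Tu_i,\qquad\gamma=Y-\sum_i\theta_iu_i+c_0v_0.$$
Then
$$\gamma=e+\sum_{k=0}^mc_kv_k,\qquad v_0^T\gamma=|Y|.\tag{6.7}$$

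*Step 2: Probabilistic bounds.* For fixed $S$ with $|S|=s$, let $T_k(S)$ be the squared norm of the projection of $g_k$ onto $(I-P_{B_k})\Sigma^{1/2}\mathbb R^S$. This subspace is known before scan $k$, so $\sum_kT_k(S)$ is stochastically at most $\chi^2_{ms}$. Likewise, with $M_k=\sum_{i\succ k}(v_k^Tu_i)^2$, the sum $\sum_kM_k$ is stochastically at most $\chi^2_{md}$.

Enlarge $\hat S$ arbitrarily to a set $S'$ of size $s$. Then $|c_k|\le a_k|\theta^{(k)}|$, where
$$a_0^2=\sum_i(v_0^Tu_i)^2,\qquad a_k=\sqrt{T_k(S')}+\sqrt{M_k}\quad(k\ge1).$$
Use $\mathbb P(\chi_j>\sqrt j+\sqrt{2t})\le e^{-t}$ and a union bound over $S$. With probability at least $1-3e^{-t}$, we have $a_0\le\sqrt d+\sqrt{2t}$ and
$$a_0+\Big(\sum_{k=1}^ma_k^2\Big)^{1/2}\le B:=\sqrt{2\log\tbinom ps}+3\sqrt{md}+3\sqrt{2t}.\tag{6.8}$$
The union bound is taken once for all scans together.

Let $E_k=\operatorname{span}(v_0,\dots,v_k)$, and let $H_k$ be spanned by $E_k$ and the $u_i$ preceding scan $k$, with $H_0=E_0$. The remaining $u_i$ are independent of $H_k$, and $\dim H_k\le1+m+d$. The smallest singular value of an $N\times d$ Gaussian matrix is at least $\sqrt N-\sqrt d-\sqrt{2t}$ with probability at least $1-e^{-t}$ [Davidson and Szarek (2001)]. Hence, with probability at least $1-(m+1)e^{-t}$,
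$$|(I-P_{E_k})\gamma|\ge|(I-P_{H_k})\gamma|\ge\nu|\theta^{(k)}|,\qquad0\le k\le m.$$
On these events we can write $c_k=f_k^T\gamma$, with $f_k\perp E_k$ and $|f_k|\le a_k/\nu$.

*Step 3: A deterministic inequality.* Since $f_j\perp v_k$ for $j\ge k$, the equation
$$w=v_0+\sum_{k=0}^m(v_k^Tw)f_k$$
can be solved recursively, and $v_0^Tw=1$. By (6.7),
$$w^Te=w^T\gamma-\sum_k(v_k^Tw)f_k^T\gamma=v_0^T\gamma=|Y|.$$
Thus $F(\hat S)=|Y|^2/|e|^2\le|w|^2$.

Set $E_{m+1}=\mathbb R^n$ and $\Pi_j=P_{E_{j+1}}-P_{E_j}$. Then $\Pi_jw=\sum_{k\le j}(v_k^Tw)\Pi_jf_k$. In particular,
$$|P_{E_1}w|^2\le1+a_0^2/\nu^2\le n/\nu^2.$$
For $j\ge1$, the orthonormality of $v_1,\dots,v_j$ and the bound $|P_{E_j}w|\ge1$ give
$$|\Pi_jw|\le\phi_j|P_{E_j}w|,\qquad\phi_j=|\Pi_jf_0|+\Big(\sum_{k\ge1}|\Pi_jf_k|^2\Big)^{1/2}.$$
By Minkowski's inequality and (6.8), $\sum_j\phi_j^2\le B^2/\nu^2$. Consequently,
$$|w|^2\le\frac n{\nu^2}\prod_{j=1}^m(1+\phi_j^2)\le\frac n{\nu^2}\Big(1+\frac{B^2}{m\nu^2}\Big)^m.\qquad∎$$

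### 6.5. Proof of Theorem 4.2

The assumptions imply $s\to\infty$. For fixed $S$ of size $s$, $1/F(S)$ has the $\mathrm{Beta}\{(n-s)/2,s/2\}$ law. Bounding its density and applying Stirling's formula gives
$$\mathbb P\{\log F(S)>x\}\le e^{o(n)-(n-s)x/2}.$$
A union bound and (2.1) yield, w.h.p.,
$$\max_{|S|=s}\log F(S)\le\{1+o(1)\}\tau_s.\tag{6.9}$$

If $m>\tau_s\sqrt{n/d}$, then $m\log(1+\tau_s/m)\sim\tau_s$, and (6.9) proves the logarithmic upper bound. Otherwise $md=o(n\tau_s)$ and $m\le2L=o(n)$. In that case use (4.1) with $t=2\log n$, noting that $m\log(1+\tau_s/m)$ is bounded away from zero. The bound for fixed $m$ follows directly from (4.1) and (2.1).

Now consider round $k$ of iterated screening with $\Sigma=I_p$. Let $S$ be the set already selected, $e$ its residual, $z=X^Te/|e|$, and $J$ the set added. All vectors scanned so far lie in $H=\operatorname{span}(Y,X_S)$. Hence, given the past, $(I-P_H)X_J$ is standard Gaussian on $H^\perp$. The identity (6.3) and the unweighted Wishart law give
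$$\frac{F(S\cup J)}{F(S)}=1+\frac{|z_J|^2}{V_k},\qquad V_k\sim\chi^2_{n-|S|-s_k}.$$
W.h.p. all $V_k$ are at most $n+o(n)$, and Lemma 6.2(b) gives $|z_J|^2\ge\{1-o(1)\}n\tau_{s_k}$. Therefore
$$F(\hat S)\ge\prod_{k=1}^m\big[1+\{1-o(1)\}\tau_{s_k}\big].$$

The numbers $\tau_{s_k}$ sum to $\tau_s$, and each is within $2L/n=o(1)$ of $\tau_s/m$. Along subsequences where $\tau_s/m$ is bounded away from zero, each is asymptotic to $\tau_s/m$. Along those where $\tau_s/m\to0$, the logarithm of the product is asymptotic to $\tau_s$. This proves both lower bounds. Taking $m=s$ and using (6.9) proves (4.2). ∎

### 6.6. Proofs of Theorems 5.1 and 5.2

*Step 1: The benchmark.* Unconditionally, the bootstrap statistic has the null law of $\hat R_n(k,p)$. By (4.2) and Markov's inequality, $\{1-q_\alpha^2(k)\}^{-1}\to e^x$ in probability whenever $\tau_k\to x>0$. Since $q_\alpha(k)$ is nondecreasing in $k$, the second formula in (5.1) holds uniformly for $0<\tau_k\le M$.

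*Step 2: Large penalties.* Let $S_0=\operatorname{supp}\beta^*$, $H=\operatorname{span}(Y,X_{S_0})$ and
$$\lambda_0=2\{(1+|\beta^*|^2)\,n\log p\}^{1/2}.$$
The residual of the LASSO restricted to $S_0$ lies in $H$ and has norm at most $|Y|$. The space $H$ has bounded dimension and is independent of the other columns, so $\max_{j\notin S_0}|P_Hx_j|\le\sqrt{3\log p}$ w.h.p.

For all $\lambda>\lambda_0$, the restricted solution therefore satisfies the full optimality conditions, and $\hat S\subseteq S_0$. If such an $\hat S$ is nonempty, $R(\hat S)$ is bounded away from zero and exceeds $q_\alpha(\hat s)=o_P(1)$.

*Step 3: Small penalties.* Let $\lambda\le\lambda_0$ and $0<\tau_{\hat s}\le M$, and write $S=\hat S$. Comparing objective values in the noiseless problem gives
$$|\mu(X\beta^*)-X\beta^*|^2\le2\lambda|\beta^*|_1=o(n).$$
Lemma 6.1 gives $|f|^2\le\hat s+o(n)=o(n)$. Thus $|Xh|=|r-\varepsilon|=o(\sqrt n)$. As in Section 6.3, Lemma 6.2(a), (b) and (2.1) now yield $|z_S|^2=n\tau_{\hat s}+o(n)$.

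For $\Sigma=I_p$, we have $\Omega^{-1}=I+h_Sh_S^T/(1+|h_{S^c}|^2)$, and
$$|z_S^Th_S|\le|z^Th|+|z|_\infty|\beta^*|_1\le|Xh|+\lambda|\beta^*|_1/|r|=o(\sqrt n).$$
Hence $Q=n\tau_{\hat s}+o(n)$. Also $|r|^2=n+o(n)$ and $|Y|^2=n(1+|\beta^*|^2)+o(n)$, while $V=n+o(n)$ uniformly over $\Lambda$ by Theorem 3.1. Substitution in (6.5) gives the first formula in (5.1).

By Step 2, every fit with $\tau_{\hat s}\ge\eta$ has $\lambda\le\lambda_0$. This proves Theorem 5.1.

*Step 4: The stopping point.* Fix $0<\eta<\min(1,\tau^*)$ and take $M=\tau^*+2$. The function $e^x/(1+x)$ is strictly increasing on $[0,\infty)$. By Steps 1–3, w.h.p. every nonempty model with $\tau_{\hat s}\le\tau^*-\eta$ exceeds the benchmark, and every model with $\tau^*+\eta\le\tau_{\hat s}\le M$ falls below it.

Apply Lemma 6.3 with $s=\lfloor Mn/(2L)\rfloor\gg\log n$. Along the grid, $\tau_{\hat s}$ starts at zero and moves in steps of size $o(1)$ until it exceeds $M$. The rule therefore stops with $|\tau_{\hat s}-\tau^*|\le\eta+o(1)$. Since $\eta$ is arbitrary, Theorem 5.2 follows. ∎

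## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* **57**.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325**.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9**.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* **50**.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* **51**.

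Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I**.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fan, J., Guo, S. and Hao, N. (2012). Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *J. R. Stat. Soc. B* **74**.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. B* **70**.

Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* **46** 989–1017.

Fan, J. and Zhou, W.-X. (2016). Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.* **17**.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.* **64**.

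Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* **50**.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nakanishi-Ohno, Y., Obuchi, T., Okada, M. and Kabashima, Y. (2016). Sparse approximation based on a random overcomplete basis. *J. Stat. Mech.* arXiv:1510.02189.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* **62**.

Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. 50th ACM STOC*.

Tian Harris, X., Panigrahi, S., Markovic, J., Bi, N. and Taylor, J. (2016). Selective sampling after solving a convex problem. arXiv:1609.05609.

Tibshirani, R. J. (2013). The lasso problem and uniqueness. *Electron. J. Stat.* **7**.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.

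Venkataramanan, R., Sarkar, T. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* **60**.

Zhang, K. (2017). Spherical cap packing asymptotics and rank-extreme detection. *IEEE Trans. Inform. Theory* **63**.

Zhou, Q. (2014). Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* **109**.
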